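# When do local margin maximizers store their training data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once it fits the data, gradient flow on a two-layer leaky ReLU network converges in direction to a KKT point of the margin maximization problem. For $n$ Gaussian inputs in dimension $d\gtrsim n^2\log n$, this point is known to be unique and of rank at most two. We determine where this description ends and what replaces it. For labels that depend on boundedly many input directions, there are two sharp thresholds, $d_*=c_\gamma n\log n$ and $d_*/2$, where $c_\gamma$ is an explicit function of the leaky slope. Above $d_*$, the KKT point is unique. Between the thresholds, local maximizers of polynomially large rank appear, but every KKT point has rank at most $n^{2/3}$. Below $d_*/2$, the largest rank jumps to $(1-o(1))n$. In this regime, wide networks have local margin maximizers in which almost every training input is, up to a vanishing angle, the difference of two neurons. For worst-case labels, we show that a quadratic dimension is necessary for uniqueness, and we find the sharp constant.

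## 1 Introduction

What does a trained network remember about its training set? It might keep only a summary, such as a weighted average of each class. It might also keep an archive from which individual examples can be read. Margin maximization has been used to support both pictures. Its optimality conditions force a network to collapse to two neurons on nearly orthogonal data [FVBSH23], and the same conditions have been used to reconstruct training images from weights [HVYSI22]. In this paper, we find the dimension above which these conditions force a summary and the dimension below which they permit an archive.

### 1.1 Margin maximization in neural networks

Fix $\gamma\in(0,1)$ and put $\phi(t)=\max\{t,\gamma t\}$. A network of even width $m$ is
$$f(x;W)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle),$$
where the rows $w_j\in\mathbb R^d$ of $W$ are trained. Half of the $a_j$ equal $1/\sqrt m$, and half equal $-1/\sqrt m$. Given samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, margin maximization is the program
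$$\text{minimize }\ \tfrac12\|W\|_F^2\quad\text{subject to}\quad y_if(x_i;W)\ge1\quad\forall\, i\in[n].\tag{1}$$
Local minimizers of (1) correspond to local maximizers of the normalized margin. A feasible $W$ is a *KKT point* if
$$w_j=a_j\sum_i\lambda_is_{ij}y_ix_i,\qquad s_{ij}\in\partial\phi(\langle w_j,x_i\rangle),$$
for multipliers $\lambda_i\geq0$ that vanish on the slack constraints. Gradient flow on the exponential or logistic loss converges in direction to a KKT point once the loss is small enough [LL20, JT20].

Every KKT point has rank at most $n$. We say that $W$ *stores* $x_i$ *to accuracy* $\delta$ if some difference $w_j-w_{j'}$ makes an angle of at most $\delta$ with $x_i$.

### 1.2 Cross-talk and bistable samples

At a KKT point, the response of a neuron to $x_i$ has two parts. One comes from the term $x_i$ in the sum above, and the other is *cross-talk* from the remaining samples. If the cross-talk is small, all neurons of one sign respond alike, and the network collapses. If the cross-talk falls in a certain window, the sample is *bistable*: a neuron can be active or inactive on it, and either choice is self-consistent.

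Each neuron may then select its own subset of the bistable samples. With $k$ such samples, a subset chosen according to the signs of the inner products with $x_i$ moves the cross-talk at $x_i$ by about $k/\sqrt d$. When $k\ll\sqrt d$, this is harmless. When $k\gg\sqrt d$, a neuron can use the bistable samples to reverse its response to almost any other sample in its class. Our two thresholds correspond to $k\approx1$ and $k\approx\sqrt d$.

Throughout, $t_\pm=\max\{\pm t,0\}$, logarithms are natural, and "with high probability" means with probability tending to $1$ as $n\to\infty$.

### 1.3 Outline

Section 2 describes our data models and earlier work. Section 3 states the main result, Theorem 1, which gives the two thresholds of order $n\log n$. Section 4 states Theorem 4, which gives the threshold of order $n^2$ for worst-case labels. Section 5 develops the deterministic lemmas behind both results. The theorems are proved in Sections 6 and 7.

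## 2 Models of High-Dimensional Data

We address the following question.

> In which dimensions does every KKT point of (1) have low rank, regardless of the width?

### 2.1 The usual assumption: Near-orthogonality

Frei, Vardi, Bartlett, Srebro and Hu [FVBSH23] assume that the squared norms of the inputs exceed a large multiple of $n\max_{i\ne l}|\langle x_i,x_l\rangle|$. They prove that (1) then has a unique KKT point, which has rank at most two and a linear decision boundary. For Gaussian inputs, their hypothesis requires $d\gtrsim n^2\log n$. Similar hypotheses underlie later results on gradient descent [KCG23] and benign overfitting [FVBS23].

Karhadkar et al. [KGMMN24] identify this requirement as a main limitation of the theory. They prove benign overfitting for the hinge loss with $d\gtrsim n$, by an argument that does not describe the KKT points. These works leave open what the KKT points look like when $n\ll d\ll n^2$.

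### 2.2 Our approach: Two label models

We take $x_1,\dots,x_n$ to be independent $N(0,I_d/d)$ vectors, and we consider two sources of labels.

**Random label model.** The pairs $(x_i,y_i)$ are i.i.d., $\mathbb P\{y_i=1\}=1/2$, and the conditional law of $y_i$ given $x_i$ depends only on the first $k_0$ coordinates, where $k_0$ is fixed.

**Worst-case label model.** The labels are chosen arbitrarily after the inputs are seen.

The first model includes pure noise, halfspaces with or without label noise, and XOR.

### 2.3 Related work

Specially designed data sets show that KKT points can be suboptimal or have nonlinear decision boundaries [LLWA21, VSS22], and that gradient flow can fail to minimize rank [TVS23]. Our results concern typical data and locate the transitions.

Thresholds of order $n\log n$ also govern when all samples are support vectors of a linear classifier [HMX21, ASH21]. That problem is convex, so it has no counterpart of bistability.

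Several of our tools come from elsewhere. Fixing activation patterns to obtain convex programs is standard [PE20], and our reference solution extends the two-neuron program of [SBG21, FVBSH23]. Leave-one-out arguments like ours appear in [EBBLY13]. Lemma 9 rests on Hopfield's energy argument [Hop82]. Ivanitskiy, Jasper, King and Mixon [IJKM26] measure the worst cross-talk over subsets by summing the positive parts of a row of a Gram matrix, and they use the balance of signs in that row to obtain a threshold of order $\sqrt d$ for support recovery. We use this device in Proposition 13 and Section 7.

## 3 Random Label Model

Define
$$N=\sqrt{(1+\gamma^2)^2+\gamma^2(1-\gamma)^2},\qquad r=\frac{\gamma(1+\gamma^2)}{(1-\gamma)N},\qquad r'=\frac{\gamma(1+\gamma^2)}{1-\gamma^2},$$
and put $\beta=(r'/r)^2=N^2/(1+\gamma)^2$. Then $0.686<\beta<1$. The lower bound follows from $(1+\gamma^2)/(1+\gamma)\ge2\sqrt2-2$, and the upper bound from $(1+\gamma)^2-N^2=2\gamma(1-\gamma)(1+\gamma^2)$.

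**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\kappa,\delta>0$. In the random label model, suppose that*
$$d/d_*\to\kappa,\qquad d_*:=r^{-2}\,n\log n.$$
*Then the following hold with high probability.*

*(a) If $\kappa>1$, then for every even $m$, program (1) has exactly one KKT point. It has rank at most two and a linear decision boundary.*

*(b) If $\frac12<\kappa<1$, then for every even $m$, every KKT point has rank at most $n^{1-\beta\kappa+\delta}$. For all sufficiently large even $m$, some strict local minimizer has rank at least $n^{1-\kappa-\delta}$ and stores at least that many inputs to accuracy $\delta$.*

*(c) If $\kappa<\frac12$, then for all sufficiently large even $m$, some strict local minimizer has rank at least $(1-\delta)n$ and stores at least that many inputs to accuracy $\delta$.*

*If $d\ge2n\log n$, then every even $m\ge n^3$ is sufficiently large in (b) and (c).*

**Remark 2.** Since $\beta>2/3$, the largest rank jumps from at most $n^{2/3}$ to $(1-o(1))n$ as $\kappa$ crosses $1/2$. For $\gamma=0.1$, the thresholds are about $81.6\,n\log n$ and $40.8\,n\log n$. For every $\gamma\le1/3$, both thresholds exceed $2n\log n$, so both transitions occur at polynomial width. We do not bound the required width when $d<2n\log n$, and we do not determine the exact exponent in (b).

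The stored inputs occupy a small part of the weights. By Proposition 7 and (9) below, every KKT point is within relative Frobenius distance $n^{-\kappa/2+o(1)}$ of a matrix of rank two. Thus a bound on the stable rank does not prevent a network from storing almost all of its training set.

**Remark 3.** Gradient flow can reach these networks. For the exponential loss $\mathcal L=\sum_ie^{-y_if(x_i;W)}$, the quantity $\log(1/\mathcal L)/\|W\|_F$ is nondecreasing once $\mathcal L<1$ [LL20]. It is at most the normalized margin and within $\log n/\|W\|_F$ of it. A strict local minimizer of (1) has a larger normalized margin than every point on the boundary of a small spherical cap around its direction. Hence a trajectory that starts near this direction with large norm never leaves the cap, and it converges in direction by [JT20]. The rank and storage conclusions of (b) and (c) therefore hold for the limit of gradient flow from a nonempty open set of initializations. We make no claim about typical initializations.

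## 4 Worst-Case Label Model

The hypothesis of [FVBSH23] does not involve the labels. For a guarantee of that kind, a quadratic dimension is necessary.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\kappa>0$, and suppose that*
$$d/d_\sharp\to\kappa,\qquad d_\sharp:=\frac{n^2}{2\pi r'^2}.$$
*Then the following hold with high probability.*

*(a) If $\kappa>1$, then for every labeling and every even $m$, program (1) has exactly one KKT point, and it has rank at most two.*

*(b) If $\kappa<1$, then for some labeling and every even $m\ge m_0(\gamma,\kappa)$, program (1) has a strict local minimizer of rank at least three.*

## 5 Key Lemmas

This section is deterministic. Let $Z$ have columns $z_i=y_ix_i$, and put
$$E=Z^\top Z-I,\qquad \varepsilon=\|E\|_{2\to2},\qquad \varepsilon_k=\max_{|U|\le k}\|E_{UU}\|_{2\to2},\qquad \mu=\max_{i,l}|E_{il}|.$$
We assume that $\varepsilon\le1/2$.

### 5.1 A fixed-point equation

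Call sample $i$ and neuron $j$ *friends* if $a_jy_i>0$, and *rivals* otherwise. Put $v_j=ma_jw_j$ and $h_{ij}=\langle z_i,v_j\rangle$. Then $\|W\|_F^2=\frac1m\sum_j\|v_j\|^2$, and
$$y_if(x_i;W)=\frac1m\sum_{j\text{ friend}}\max\{h_{ij},\gamma h_{ij}\}+\frac1m\sum_{j\text{ rival}}\min\{h_{ij},\gamma h_{ij}\}.$$

A *pattern* $\sigma$ assigns a number $\sigma_{ij}\in[\gamma,1]$ to each pair of friends. Replacing each maximum by $\sigma_{ij}h_{ij}$ turns (1) into a convex program $P(\sigma)$. The feasible set of (1) is the union of the feasible sets of the finitely many $P(\sigma)$ with entries in $\{\gamma,1\}$. Since the objective is strictly convex, every local minimizer of (1) is strict. We call $\sigma$ *consistent* with $h$ if $\sigma_{ij}=1$ whenever $h_{ij}>0$, and $\sigma_{ij}=\gamma$ whenever $h_{ij}<0$.

Write $v_j=\sum_ic_{ij}z_i$ with $c\in\mathbb R^{n\times m}$. Then $\operatorname{rank}W=\operatorname{rank}c$, and
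$$h=c+\xi,\qquad \xi:=Ec.$$
We call $\xi$ the cross-talk. For a row $u\in\mathbb R^m$, put $|u|_m^2=\frac1m\sum_ju_j^2$. For a matrix with rows $c_i$, put $\|c\|_m^2=\sum_i|c_i|_m^2$.

At a KKT point, $c_{ij}=\lambda_is_{ij}$. For rivals, $s_{ij}=\gamma$ if $h_{ij}>0$ and $s_{ij}=1$ if $h_{ij}<0$. This is equivalent to
$$c_{ij}=\operatorname{median}\{\gamma\lambda_i,\,-\xi_{ij},\,\lambda_i\}.\tag2$$
The rival then contributes $\psi(\xi_{ij},\lambda_i)$ to the second sum above, where
$$\psi(q,t):=\gamma(q+\gamma t)_+-(q+t)_-.$$
For $t\geq0$, this function is nondecreasing in both arguments and $1$-Lipschitz in $q$.

Define a map $T_\sigma$ row by row. Given $\xi_i$, let $\lambda_i$ be the least $t\ge0$ such that
$$G_i(t):=\frac1m\sum_{j\text{ friend}}\sigma_{ij}(\xi_{ij}+\sigma_{ij}t)+\frac1m\sum_{j\text{ rival}}\psi(\xi_{ij},t)\ \ge\ 1.\tag3$$
The output is $\sigma_{ij}\lambda_i$ for friends and is given by (2) for rivals. Note that $G_i$ increases with slope at least $\gamma^2/2$.

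**Lemma 5.** *The map $T_\sigma$ is $1$-Lipschitz on each row. The coefficient matrix $c^\sigma$ of the solution to $P(\sigma)$ is the unique solution of $c=T_\sigma(Ec)$, and every $c$ satisfies*
$$\|c^\sigma-c\|_m\le2\|T_\sigma(Ec)-c\|_m.\tag4$$
*The KKT points of (1) are exactly the $c^\sigma$ for which $\sigma$ is consistent with $(I+E)c^\sigma$.*

*Proof.* The definition of $T_\sigma$ lists the optimality conditions for projecting $\xi_i$ onto the convex set of rows $h_i$ that satisfy the $i$th constraint of $P(\sigma)$. Thus $T_\sigma$ is a convex projection minus the identity, and such a map is $1$-Lipschitz. It follows that $c\mapsto T_\sigma(Ec)$ is $\frac12$-Lipschitz, which gives uniqueness and (4). The fixed-point equation is the KKT system of $P(\sigma)$. Together with consistency, it is the KKT system of (1). ∎

The *reference solution* $c^*$ is the one with $\sigma\equiv1$. By uniqueness, its columns depend only on the sign of the neuron, and not on $m$. Let $\lambda_i^*$ be its multipliers. Let $p_i$ and $q_i$ be its cross-talk at sample $i$ for friends and for rivals, respectively. Then $\lambda_i^*=\Lambda(p_i,q_i)$, where
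$$\Lambda(p,q):=\min\{t\ge0:\ p+t+\psi(q,t)\ge2\}.$$
This function is continuous, and $\lambda_0:=\Lambda(0,0)=2/(1+\gamma^2)$.

Without cross-talk, the solution would be $c^\circ:=T_1(0)$, whose entries are $\lambda_0$ for friends and $\gamma\lambda_0$ for rivals. By (4),
$$\|c^*-c^\circ\|_m\le4\varepsilon\sqrt n.\tag5$$
Put
$$A_i=\sum_{l\ne i:\ y_l=y_i}E_{il},\qquad B_i=\sum_{l:\ y_l\ne y_i}E_{il},\qquad \Pi(A,B)=\lambda_0(A+\gamma B,\ \gamma A+B).$$
The friend and rival entries of $\sum_{l\ne i}E_{il}c^\circ_l$ are the two coordinates of $\Pi(A_i,B_i)$. The next lemma is the source of our constants.

**Lemma 6.** *Let $(p,q)=\Pi(A,B)$, $\Lambda=\Lambda(p,q)$, and $R=\sqrt{A^2+B^2}$.*

*(a) If $p+\gamma\Lambda\le0$, then $R\ge r$. If moreover $A=B$, then $A\le-r'$.*

*(b) The bistability condition $p+\gamma\Lambda<0<p+\Lambda$ holds at points with $R$ arbitrarily close to $r$. It also holds whenever $A=B$ is slightly less than $-r'$.*

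*(c) If $q+\gamma\Lambda\le0$, then $R\ge r'$.*

*(d) If $q-p\ge1.8/\gamma$ or $p+\Lambda\le0$, then $R>1.27\max\{r,1\}$.*

*(e) If $\Lambda=0$, then $R>1/\sqrt2$.*

*Proof.* For (a), the value $t=-p/\gamma$ is at least $\Lambda$. Since $\psi(q,t)\le\gamma(q-p)_+$, we get
$$2\le\Theta:=-\frac{1-\gamma}{\gamma}p+\gamma(q-p)_+=\frac{\lambda_0(1-\gamma)}{\gamma}\max\big\{-A-\gamma B,\ -(1+\gamma^2)A-\gamma(1-\gamma)B\big\}.$$
Both linear forms have norm at most $N$, so $R\ge r$. If $A=B$, both equal $-(1+\gamma)A$, so $A\le-r'$.

For (b), start at $-\frac rN(1+\gamma^2,\gamma(1-\gamma))$ or at $(-r',-r')$. At either point, $p<0$ and $q\ge p$, so $t=-p/\gamma$ gives $p+t+\psi(q,t)=\Theta=2$. Thus $p+\gamma\Lambda=0<p+\Lambda$. A slight dilation makes $\Theta>2$, and hence $\Lambda<-p/\gamma$. It preserves $p+\Lambda>0$ by continuity.

For (c), taking $t=-q/\gamma$ gives $p-q/\gamma\ge2$, which says that $B\le-r'$.

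For (d), if $p+\Lambda\le0$, then $2\le\psi(q,\Lambda)\le\gamma(q-p)_+$. So $q-p\ge1.8/\gamma$ in either case. Since $q-p=\lambda_0(1-\gamma)(B-A)$ and $1+\gamma^2\ge2\gamma$, we obtain $R\ge0.9\sqrt2/(1-\gamma)$. Now use $r<\gamma/(1-\gamma)$.

For (e), $\Lambda=0$ implies $p+\gamma q\ge2$, that is, $A+\frac{2\gamma}{1+\gamma^2}B\ge1$. ∎

### 5.2 Upper bounds

Suppose that $|p_i|,|q_i|\le K$ for all $i$. Given $\eta>0$, define
$$I_1=\{i:p_i+\gamma\lambda_i^*<\eta\},\quad I_2=\{i:\min\{p_i,q_i\}+\gamma\lambda_i^*<\eta\},\quad I_3=\{i:q_i-p_i>1.8/\gamma\}.$$
In this subsection, $C$ denotes a sufficiently large constant depending only on $\gamma$, $K$ and $\eta$.

**Proposition 7.** *If $\varepsilon\le1/C$, then every KKT point satisfies*
$$\|\lambda-\lambda^*\|+\max_j\|c_{\cdot j}-c^*_{\cdot j}\|\le C\sqrt{|I_1|}.$$
*For $m=2$, the same bound holds with $I_3$ in place of $I_1$.*

*Proof.* We first work in one row and drop the index $i$. Put $\Delta=|\xi-\xi^*|_m$, and let $F$ be the set of friends with $h_j\le0$. For $j\in F$, both $\gamma\lambda$ and $|h_j|$ are at most $-\xi_j$.

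Form $\tilde c$ and $\tilde\xi$ by replacing $c_j$ with $\lambda$ and $\xi_j$ with $\sigma_jh_j-\lambda$ for each $j\in F$. Then $\tilde c=T_1(\tilde\xi)$, because each friend's contribution to (3) at $t=\lambda$ is unchanged. On $F$, we have $\tilde\xi_j-\xi_j=-(1-\sigma_j)(h_j+\lambda)$. Hence both replacements change the row by at most $|\xi\mathbf 1_F|_m/\gamma$, and Lemma 5 gives
$$|c-c^*|_m+|\lambda-\lambda^*|\le C(\Delta+|\xi\mathbf 1_F|_m).$$

We claim that $|\xi\mathbf 1_F|_m\le C(\Delta+\mathbf 1_{i\in I_1})$. Since $|\xi|_m\le K+\Delta$, we may assume that $i\notin I_1$ and $\Delta<\eta/4$. Feasibility gives
$$2\le(p+\lambda)_++\psi(q,\lambda)+2\Delta.$$
Suppose that $\lambda\le\lambda^*-\eta/2$. Then $\lambda^*>0$, so $p+\lambda^*+\psi(q,\lambda^*)=2$. Since $p+\lambda^*\ge\eta$, the right-hand side above is at most $2-\eta/2+2\Delta<2$, a contradiction. Therefore $\lambda>\lambda^*-\eta/2$, and each $j\in F$ satisfies $\xi_j\le-\gamma\lambda\le p-\eta/2$. This implies $|\xi_j|\le(1+2K/\eta)|\xi_j-p|$, which proves the claim.

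If $m=2$ and $F\ne\emptyset$, the rival must contribute at least $2$. Its cross-talk then exceeds the friend's by at least $2/\gamma$. For $i\notin I_3$, this forces $\Delta\ge0.1$, so the claim also holds with $I_3$.

Now sum squares over the rows. Since $\|\xi-\xi^*\|_m\le\varepsilon\|c-c^*\|_m$, we can absorb the cross-talk term to obtain
$$\|c-c^*\|_m+\|\lambda-\lambda^*\|\le C\sqrt{|I_1|}.$$
The same holds with $I_3$ when $m=2$, which finishes that case.

It remains to bound a single column for general $m$. If $i\notin I_1$ is a friend of $j$ with $h_{ij}\le0$, then $|\xi_{ij}-\xi_{ij}^*|+|\lambda_i-\lambda_i^*|\ge\eta$. Combining this with (2) and $\lambda_i^*\le C$, we find that every $i$ satisfies
$$|c_{ij}-c^*_{ij}|\le C\big(|\xi_{ij}-\xi^*_{ij}|+|\lambda_i-\lambda_i^*|+\mathbf 1_{i\in I_1}\big).$$
Sum squares over $i$ and absorb the cross-talk term again. ∎

In particular, if $I_1=\emptyset$, then $\sigma\equiv1$ is consistent and $c^*$ is the only KKT point. It has just two distinct neurons $w_+$ and $w_-$. Since $\phi$ is increasing, $f(x;W)$ has the sign of $\langle w_+-w_-,x\rangle$.

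**Proposition 8.** *Suppose that $|I_1|\le b$, $|I_2|\le s$ and $b\le s$. If*
$$\varepsilon\le1/C\qquad\text{and}\qquad\mu\big(b+\varepsilon_{Cs}\sqrt{sb}\big)\le1/C,$$
*then every KKT point has rank at most $2+Cs$.*

*Proof.* Put $U_j(t)=\{i:\xi_{ij}+\gamma\lambda_i\le t\}$. By Proposition 7, the set $U_j(\eta/2)$ has $O(s)$ elements, of which $O(b)$ are friends of $j$. Outside $U_j(0)$, the coefficient $c_{ij}$ equals $\lambda_i$ for friends and $\gamma\lambda_i$ for rivals.

Let $j$ and $j'$ have the same sign, and put $u=c_{\cdot j}-c_{\cdot j'}$. This vector is supported on $U_j(0)\cup U_{j'}(0)$ and has norm $O(\sqrt b)$. Its friend entries therefore have $\ell^1$ norm $O(b)$. Its rival entries satisfy $|u_i|\le|(Eu)_i|$ by (2), so they have $\ell^1$ norm $O(\sqrt s\,\varepsilon_{Cs}\sqrt b)$. Hence
$$\|Eu\|_\infty\le\mu\|u\|_1\le\eta/2,$$
and so $U_{j'}(0)\subseteq U_j(\eta/2)$. Thus all columns of a given sign agree outside a single set of $O(s)$ rows. ∎

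### 5.3 Constructing local minimizers

A *base* is a KKT point of width two in which the friend entry of $h_i$ is nonzero whenever $\lambda_i>0$. Fix a base and a sign of neuron. We look for other neurons of this sign that are compatible with the multipliers $\lambda$ of the base.

Let $J$ be the set of friends with $\lambda_i>0$, and put $\omega_i=(1-\gamma)\lambda_i$. For $D\subseteq J$, define the *probe* $c(D)\in\mathbb R^n$ as follows. Its entries are $\gamma\lambda_i$ on $D$ and $\lambda_i$ on the other friends. Its rival entries minimize $\frac12\|Zc\|^2$ subject to $c_i\in[\gamma\lambda_i,\lambda_i]$, which is equivalent to (2). Let $\Phi(D)$ be the minimum value, and put $\xi(D)=Ec(D)$ and $h(D)=c(D)+\xi(D)$.

For $i\in J$, let $g_i(D)=-h_i(D)$ if $i\in D$, and $g_i(D)=h_i(D)$ otherwise. Define
$$\operatorname{dist}(D,D')^2=\sum_{i\in D\triangle D'}\omega_i^2,\qquad \operatorname{def}_\tau(D)^2=\sum_{i\in J}\big(\tau\omega_i-g_i(D)\big)_+^2.$$
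We call $D$ *$\tau$-stable* if its *defect* $\operatorname{def}_\tau(D)$ is zero. A set with small defect can be repaired.

**Lemma 9.** *Suppose that $0<\tau\le1/2$ and $\varepsilon\le\tau/4$. For every $D$, there is a $(\tau/2)$-stable set $D'$ with*
$$\operatorname{dist}(D,D')\le(4/\tau)\operatorname{def}_\tau(D).$$

*Proof.* For any two sets at distance $\Delta$,
$$\Big|\Phi(D')-\Phi(D)+\sum_{i\in D\triangle D'}g_i(D)\omega_i-\tfrac12\Delta^2\Big|\le\tfrac\varepsilon2\Delta^2.\tag6$$
For the upper bound on $\Phi(D')$, keep the rival entries of $c(D)$ and expand the square. For the lower bound, expand with $u=c(D')-c(D)$. The rival entries contribute nonnegatively to $\langle h(D),u\rangle$ by optimality, and $\|u\|\ge\Delta$.

Starting from $D$, repeatedly toggle an index with $g_i<\tau\omega_i/2$. By (6), each step raises $\Phi$ by at least $(1-\varepsilon-\tau)\omega_i^2/2$. The process therefore stops at a $(\tau/2)$-stable set $D'$. Applying (6) to its endpoints gives
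$$\tfrac12(1-\varepsilon-\tau)\Delta^2\le\Phi(D')-\Phi(D)\le\operatorname{def}_\tau(D)\,\Delta-\tau\Delta^2+\tfrac12(1+\varepsilon)\Delta^2.$$
Rearranging proves the claim. ∎

Stable probes can be planted in a wide network.

**Lemma 10.** *Take a base and $k$ probes of either sign, each $\tau$-stable for some $\tau>0$. Let $L$ be the sum of the Euclidean distances from the probes to the base columns of the same sign. Let $h_{\min}$ be the least nonzero value of $|h_i|$ at a friend, over the base columns and the probes. Suppose that $m\ge2k+2$ is even and*
$$\theta:=\frac{12L}{\gamma^2\sqrt m}<h_{\min}.$$
*Then some strict local minimizer of width $m$ has a column within $\theta$ of each base column and of each probe, with matching signs of neurons.*

*Proof.* Take $m/2$ copies of each base column, and replace $k$ of them by the probes. Call the resulting matrix $c^0$, and put $h^0=(I+E)c^0$. Let $\mathcal P$ be the set of $\{\gamma,1\}$-valued patterns consistent with $h^0$.

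Fix $\sigma\in\mathcal P$. The friend entries of $c^0$ equal $\sigma_{ij}\lambda_i$, since $h^0_{ij}=0$ forces $\lambda_i=0$. The rival entries satisfy (2). Thus, for the cross-talk $Ec^0$, the value $G_i(\lambda_i)$ is the $i$th margin of $c^0$.

The vector of these margins is within $2L/m$ of the margin vector of the base. The base margins are at least $1$, with equality when $\lambda_i>0$. Since $G_i$ has slope at least $\gamma^2/2$, we get $\|T_\sigma(Ec^0)-c^0\|_m\le4L/(\gamma^2m)$. By (4), each column of $c^\sigma$ is within $\theta$ of the corresponding column of $c^0$, and the same holds for $h$. In particular, no nonzero friend entry of $h^0$ changes sign.

Choose $\sigma\in\mathcal P$ to minimize the optimal value of $P(\sigma)$. Every feasible point of (1) near $c^\sigma$ is feasible for some $P(\sigma')$ with $\sigma'\in\mathcal P$. Hence $c^\sigma$ is a local minimizer, and so a strict one. ∎

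## 6 Proof of Theorem 1

Implied constants may now depend on $\gamma,\kappa,\delta$ and $k_0$. We may take $\delta$ as small as we like.

We use the following standard fact [DS01]. With probability at least $1-2e^{-t^2/2}$, the singular values of a $d\times k$ matrix with i.i.d. $N(0,1/d)$ entries, where $k\leq d$, lie within $(\sqrt k+t)/\sqrt d$ of $1$. The labels do not affect singular values. A union bound therefore shows that, with high probability,
$$\varepsilon=O(\sqrt{n/d})=o(1),\qquad \varepsilon_k=O(\sqrt{k/n})\ \text{ for all }k,\qquad\mu=O(n^{-1/2}).\tag7$$

### 6.1 The distribution of cross-talk

**Lemma 11.** *On a suitable probability space, there are i.i.d. vectors $\Gamma_i\sim N(0,\frac n{2d}I_2)$, independent of the labels, such that the following hold with high probability.*

*(a) Uniformly in $i$, we have $(p_i,q_i)=\Pi(\Gamma_i)+o(1)$ and $\|\Gamma_i\|=O(1)$.*

*(b) For every $H\subseteq[n]$ with $|H|\ge\log^2n$, all but at most $\sqrt n$ indices $i\notin H$ satisfy*
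$$\sum_{l\in H}(E_{il})_+\ge\frac{|H|}{10\sqrt d}.\tag8$$

*Proof.* Let $c^{(i)}$ be the reference solution without sample $i$. By (4), it is within $2\varepsilon|c_i^*|_m$ of the remaining rows of $c^*$. Hence
$$\xi_i^*=\sum_{l\ne i}E_{il}c_l^\circ+\sum_{l\ne i}E_{il}(c^{(i)}_l-c^\circ_l)+O(\varepsilon|c_i^*|_m).$$
Each entry of the second sum is the inner product of $z_i$ with a vector independent of sample $i$. That vector has norm $O(\varepsilon\sqrt n)$ by (5). Gaussian tails show that the second sum is $O(\varepsilon\sqrt{n\log n/d})=o(1)$ for all $i$. Also, $|c_i^*|_m\le\lambda_0+|\xi^*_i|_m$. For (a), it therefore suffices to show that $(A_i,B_i)=\Gamma_i+o(1)$, since the bound on $\|\Gamma_i\|$ follows from Gaussian tails.

Split $z_i=z_i'+z_i''$, where $z_i'$ consists of the first $k_0$ coordinates. With high probability, $\max_i\|z'_i\|=O(\sqrt{\log n/d})$ and $\sum_i\|z_i'\|=O(n/\sqrt d)$. Deleting the $z_i'$ thus changes each $A_i$ and $B_i$ by $o(1)$, and each $E_{il}$ by $O(\log n/d)$. The $z''_i$ are i.i.d. Gaussian and independent of the labels.

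Let $u_\pm$ be the sums of the $z_i''$ over the two classes, and let $n_\pm$ be the class sizes. A Gaussian sample mean is independent of the centered sample, so we can write
$$z_i''=u_{y_i}/n_{y_i}+\zeta_i-\bar\zeta_{y_i}.$$
Here the $\zeta_i$ are i.i.d. copies of $z_1''$, independent of the labels and of $u_\pm$, and $\bar\zeta_\pm$ are their class means. The Gram matrix of $u_\pm$ is $\frac n2(I+o(1))$, and $\|z''_i\|^2=1+o(1)$ uniformly. It follows that
$$(A_i,B_i)=\big(\langle\zeta_i,u_{y_i}\rangle,\langle\zeta_i,u_{-y_i}\rangle\big)+o(1).$$
To define $\Gamma_i$, orthogonalize $u_\pm$ within their span and rescale them to length $\sqrt{n/2}$. This proves (a).

For (b), fix $H$ and condition on $(z_l'')_{l\in H}$. We may assume that their Gram matrix is within $1/2$ of the identity, since this holds for all $H$ simultaneously with high probability. The function $z\mapsto\sum_{l\in H}\langle z,z_l''\rangle_+$ is then $\sqrt{1.5|H|}$-Lipschitz, and its mean at $z=z_i''$ is at least $0.28|H|/\sqrt d$. By Gaussian concentration, it falls below $|H|/(5\sqrt d)$ with probability $e^{-\Omega(|H|)}$, independently for each $i\notin H$. The union bound
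$$\sum_{k\ge\log^2n}n^kn^{\lceil\sqrt n\rceil}e^{-\Omega(k\sqrt n)}=o(1)$$
completes the proof. ∎

For fixed $t$, we have $\mathbb P\{\|\Gamma_i\|\ge t\}=e^{-t^2d/n}=n^{-\kappa t^2/r^2+o(1)}$. By Lemma 6 and compactness, $p+\gamma\Lambda$ has a positive lower bound on each disc about the origin of radius less than $r$. The same holds for $\min\{p,q\}+\gamma\Lambda$ with radius less than $r'$. Choosing $\eta$ small and applying Markov's inequality, we obtain with high probability
$$|I_1|\le n^{1-\kappa+\delta/2},\qquad|I_2|\le n^{1-\beta\kappa+\delta/2},\qquad|I_3|\le n^{1-3\kappa/2}.\tag9$$

### 6.2 The upper bounds

If $\kappa>1$, then (9) gives $I_1=\emptyset$, and part (a) follows from Proposition 7.

If $\frac12<\kappa<1$, let $b$ and $s$ be the first two bounds in (9). By (7),
$$\mu\big(b+\varepsilon_{Cs}\sqrt{sb}\big)=O\big(n^{1/2-\kappa+\delta}+n^{1/2-(\beta+1/2)\kappa+\delta}\big)=o(1).$$
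Proposition 8 gives the upper bound in part (b).

### 6.3 The lower bounds

Assume from now on that $\kappa<1$, and put
$$b=n^{1-0.99\kappa},\qquad s=n^{1-0.68\kappa},\qquad\nu=n^{1/2-3\kappa/4},\qquad\rho=n^{-\kappa/3}.$$
Then $|I_1|\le b$, $|I_2|\le s$, $|I_3|\le\nu^2$ and $\rho\sqrt b\le\nu\le\sqrt b$.

**Lemma 12.** *With high probability, a global minimizer of (1) at width two is a base. Its multipliers satisfy $\max_i\lambda_i=O(1)$. Its multiplier vector and its columns are within $O(\nu)$ of those of the reference solution.*

*Proof.* The minimizer solves $P(\sigma)$ for every consistent $\sigma$, so it is a KKT point. The last claim follows from Proposition 7.

Suppose that the friend entry of $h_i$ vanishes. Then the rival entry is positive, so the rival coefficient is $\gamma\lambda_i$, and this determines $\lambda_i$. Both $1$ and $\gamma$ are consistent slopes for the friend. Its coefficient therefore equals both $\lambda_i$ and $\gamma\lambda_i$, which gives $\lambda_i=0$.

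To bound the multipliers, let $Q$ be the optimal value of $\|W\|_F^2$, and let $Q_i$ be the optimal value without sample $i$. Let $z_i^\perp$ be the component of $z_i$ orthogonal to the other samples, so that $\|z_i^\perp\|^2=1+o(1)$. Removing this direction from both neurons preserves the other constraints. Thus $Q\ge Q_i+\|z_i^\perp\|^2|c_i|_m^2$.

Conversely, choose a minimizer for the data without sample $i$, as a function of those data. Its neurons $v_\pm$ lie in their span and have norm $O(\sqrt n)$. With high probability, $\langle z_i,v_\pm\rangle=O(1)$ uniformly in $i$. Adding a bounded multiple of $z_i^\perp$ to both neurons then satisfies the $i$th constraint. Hence $Q\le Q_i+O(1)$, and so $\lambda_i=O(1)$. ∎

Fix this base and a sign of neuron. Call $D\subseteq J$ *small* if $|D|=O(s)$ and $\operatorname{dist}(D,\emptyset)=O(\sqrt b)$. The constants here will increase only a bounded number of times. We record three facts.

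First, (2) and Lemma 12 show that $c(D)$ is within $O(\nu+\operatorname{dist}(D,\emptyset))$ of the reference column. If $\operatorname{dist}(D,\emptyset)=O(\sqrt b)$, it follows that
$$U(D):=\{i:\xi_i(D)+\gamma\lambda_i\le0\}$$
has at most $|I_2|+O(b)=O(s)$ elements. A stable set satisfies $D\subseteq U(D)$, so it is small whenever $\operatorname{dist}(D,\emptyset)=O(\sqrt b)$.

Second, let $D$ and $D'$ be small, and put $u=c(D)-c(D')$. This vector is supported on $D\cup D'\cup U(D)\cup U(D')$. Its rival entries satisfy $|u_i|\le|(Eu)_i|$, so $\|u\|\le2\operatorname{dist}(D,D')$. Since $\varepsilon_{O(s)}=o(\rho)$, every set $S$ of $O(s)$ indices satisfies
$$\|(Eu)_S\|\le\rho\operatorname{dist}(D,D'),\qquad\|u_{\mathrm{rivals}}\|\le\rho\operatorname{dist}(D,D').\tag{10}$$

Third, only indices in $D\cup U(D)$ contribute to $\operatorname{def}_\tau(D)$. If $D'$ is $\tau$-stable and $i\notin D\triangle D'$, then
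$$(\tau\omega_i-g_i(D))_+\le|\xi_i(D)-\xi_i(D')|.\tag{11}$$

Given constants $\alpha,\tau>0$, call a friend $i$ *contested* if $\omega_i\ge\alpha$ and there are small $\tau$-stable sets $D,D'$ with $i\in D'\setminus D$.

**Proposition 13.** *For suitable $\alpha$ and $\tau$, with high probability, at least $(1-o(1))n^{1-\kappa-\delta}$ friends are contested. If $\kappa<1/2$, then all but $o(n)$ friends are contested.*

*Proof.* Take a small disc around a point supplied by Lemma 6(b), with $R$ close to $r$. The number of friends whose $\Gamma_i$ lies in this disc is binomial with mean at least $n^{1-\kappa-\delta/2}$. For a constant $\alpha\in(0,(1-\gamma)\lambda_0)$, these friends satisfy
$$p_i+\gamma\lambda_i^*\le-\alpha,\qquad p_i+\lambda_i^*\ge\alpha.$$
By Lemma 12, all but $O(\nu^2)$ of them have $\omega_i\ge\alpha$. Choose a set $H$ of $\lceil n^{1-\kappa-\delta}\rceil$ such friends, and a constant $\tau_0\le1/2$ with $\tau_0\max_i\omega_i\le\alpha$. For every $D$ and every $i\in H$, whether or not $i\in D$,
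$$(\tau_0\omega_i-g_i(D))_+\le|\xi_i(D)-p_i|+|\lambda_i-\lambda_i^*|.\tag{12}$$

The $i$th term in the defect of $\emptyset$ is at most $(\xi_i(\emptyset)+\gamma\lambda_i)_-$. The corresponding reference quantity is bounded and vanishes outside $I_1$. Hence $\operatorname{def}_{\tau_0}(\emptyset)=O(\sqrt b)$, and Lemma 9 gives a small $(\tau_0/2)$-stable set $D_0$.

For $X\subseteq H$, put $\widetilde D_X=(D_0\setminus H)\cup X$. This set is small. Outside $H$, bound its defect using (10) and (11) with $D'=D_0$. On $H$, use (12) and then (10) with $D'=\emptyset$. Together,
$$\operatorname{def}_{\tau_0/2}(\widetilde D_X)=O(\rho\sqrt b+\nu)=O(\nu).$$
Put $\tau=\tau_0/4$. Lemma 9 gives a small $\tau$-stable set $D_X$ within $O(\nu)$ of $\widetilde D_X$, uniformly in $X$. In particular, all but $O(\nu^2)=o(|H|)$ elements of $H$ lie in $D_H\setminus D_\emptyset$. This proves the first claim.

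Now suppose that $\kappa<1/2$. All but $o(n)$ friends $i$ satisfy (8) together with
$$i\notin H\cup D_\emptyset,\qquad\omega_i\ge\alpha,\qquad\xi_i(\widetilde D_\emptyset)\le K+1.$$
For the middle condition, note that $\Gamma_i=o(1)$, and hence $\lambda_i=\lambda_0+o(1)$, for all but $o(n)$ indices. For such a friend $i$, take $X=\{l\in H:E_{il}>0\}$. By (10),
$$c(D_X)-c(\widetilde D_\emptyset)=-\sum_{l\in X}\omega_le_l+u,$$
where $u$ has $O(s)$ nonzero entries and norm $O(\nu)$. Therefore
$$\xi_i(D_X)\le K+1-\frac{\alpha|H|}{10\sqrt d}+O(\rho\nu).$$
Here $|H|/\sqrt d\ge n^{1/2-\kappa-2\delta}$, while $\rho\nu=n^{1/2-13\kappa/12}$. For small $\delta$, the right-hand side tends to $-\infty$. Since $\lambda_i=O(1)$, we get $h_i(D_X)<0$. Stability forces $i\in D_X$, so $i$ is contested. ∎

Two probes that disagree at $i$ may also disagree at many other samples. We now isolate $i$.

**Proposition 14.** *There is a constant $\tau'>0$ such that, for each contested $i$, some small $\tau'$-stable sets $D,D'$ satisfy*
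$$\|c(D)-c(D')-\omega_ie_i\|=O(\rho).$$

*Proof.* Start with small $\tau$-stable sets at distance $\Delta$ such that $i\in D'\setminus D$. Walk from $D$ to $D'$ by toggling the elements of $D\triangle D'$ one at a time. Every intermediate set is small, and each index has the same status in it as in one of the endpoints. By (10) and (11), its defect is at most $2\rho\Delta$.

Repair each set on the walk using Lemma 9. This moves each set by at most $8\rho\Delta/\tau$ and fixes the endpoints. The index $i$ enters between some two consecutive repaired sets. These two sets are small and $(\tau/2)$-stable, and their distance is at most
$$\max_l\omega_l+16\rho\Delta/\tau.$$

Repeat with this new pair and with $\tau/2$ in place of $\tau$. Initially $\Delta=O(\sqrt n)$, so after $\lceil2/\kappa\rceil$ rounds we have $\Delta=O(1)$. In one further round, the repairs have size $O(\rho)$. Since $\omega_i\ge\alpha$, they cannot toggle $i$. The selected step of the walk must therefore be the one that toggles $i$. All other friend entries change by $O(\rho)$ in norm, and so do the rival entries, by (10). ∎

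*Proof of the lower bounds in Theorem 1.* Apply Propositions 13 and 14 to both signs of neuron. We obtain at most $2n$ probes, each within $O(\sqrt b)$ of its base column. Thus $L=o(n^{3/2})$ in Lemma 10.

For all sufficiently large $m$, that lemma gives a strict local minimizer in which each contested $i$ has two columns of the same sign that differ by $\omega_ie_i+o(1)$. The corresponding vectors $v_j$ differ by $\omega_iy_ix_i+o(1)$, so $x_i$ is stored to accuracy $o(1)$. If $P$ is the orthogonal projection onto the column space of $c$, then
$$\operatorname{rank}W=\sum_i\|Pe_i\|^2\ge(1-o(1))\cdot\#\{\text{contested samples}\}.$$
Counting the contested samples in both classes gives (b) and (c).

Finally, suppose that $d\ge2n\log n$. Then $\max_i\|\Gamma_i\|\le1/\sqrt2+o(1)$ with high probability. By Lemma 6(d,e) and compactness, $I_3=\emptyset$, and both $\lambda_i^*$ and $p_i+\lambda_i^*$ are bounded away from zero. Proposition 7 shows that the base is the reference solution. Stability now bounds $h_{\min}$ away from zero. For $m\ge n^3$ we have $\theta=o(1)$, so every such width suffices. ∎

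## 7 Proof of Theorem 4

Put $t_0=r'/\sqrt\kappa$, so that $n/\sqrt{2\pi d}\to t_0$. With high probability, $\varepsilon=O(n^{-1/2})$. Conditioning on $x_i$ and using Gaussian concentration also gives
$$\sum_{l\ne i}\langle x_i,x_l\rangle_+=t_0+o(1),\qquad\sum_{l\ne i}\langle x_i,x_l\rangle_-=t_0+o(1)$$
uniformly in $i$. For every labeling, it follows that
$$|A_i|\le t_0+o(1),\qquad A_i-B_i=\sum_{l\ne i}\langle x_i,x_l\rangle=o(1).$$
By (5), every labeling also satisfies
$$(p_i,q_i)=\Pi(A_i,B_i)+O(\varepsilon+\varepsilon^2\sqrt n)=\Pi(A_i,A_i)+o(1).$$

**Case I: $\kappa>1$.** Here $t_0<r'$. By Lemma 6(a) and compactness, there is an $\eta>0$ for which $I_1=\emptyset$ under every labeling. Proposition 7 gives part (a).

**Case II: $\kappa<1$.** Choose $t\in(r',t_0)$ close enough to $r'$ for Lemma 6(b) to apply at $(-t,-t)$. Put $y_1=1$. Give the label $1$ to indices with $\langle x_1,x_l\rangle<0$, one at a time, until $A_1\le-t$. Label the remaining indices $-1$. Then $(A_1,B_1)=(-t,-t)+o(1)$, and both class sizes tend to infinity.

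These labels depend only on $x_1$ and on the components of the other inputs along $x_1$. For $i\ne1$, those components contribute $O(\mu+n\log n/d)$ to $A_i$ and $B_i$. The orthogonal components are independent of the labels and contribute $O(\sqrt{n\log n/d})$. Hence $(A_i,B_i)=o(1)$ uniformly for $i\ne1$, with high probability.

The reference solution is therefore a base whose multipliers and friend entries of $h$ are bounded away from zero. Moreover, $p_1+\gamma\lambda_1^*$ is negative and bounded away from zero. For a positive neuron, the probe $c(\{1\})$ changes the cross-talk by only $O(\varepsilon)$, so it is $\tau$-stable for a constant $\tau>0$. Lemma 10 applies with $L=O(1)$ and $h_{\min}=\Omega(1)$.

Let $c^+$ and $c^-$ be the base columns. Restrict the three vectors $c^+-c(\{1\})$, $c^+$ and $c^-$ to sample $1$, another positive sample, and a negative sample. The resulting matrix has bounded entries and determinant $\omega_1\lambda_0^2(1-\gamma^2)+o(1)$. It stays nonsingular under the perturbation in Lemma 10 once $m\ge m_0(\gamma,\kappa)$. The local minimizer thus has rank at least three. ∎
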